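# POLYNOMIAL-SIZE POOLING FORCES NEARLY √d AMPLIFICATION OF MISSPECIFICATION IN MULTI-AGENT CONTEXTUAL BANDITS WITH LARGE CATALOGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative linear bandit algorithms such as HM-UCB compress their observations into a few pooled statistics, and their regret bounds multiply the misspecification level $\varepsilon$ by $\sqrt d$. Over long horizons, an algorithm that keeps all its data can replace this factor by a constant. We show that compression can force almost the whole factor. For all fixed $\eta>0$ and $\kappa\ge1$, there are polynomially large catalogs and horizons, and a polynomially small $\varepsilon$, with the following property. Unlimited memory gives regret $O(\varepsilon NT)$ for $N$ agents and $T$ rounds, whereas every algorithm carrying $d^\kappa$ bits between rounds has worst-case regret $\tilde\Omega(d^{1/2-\eta}\varepsilon NT)$. The hard instances are built from rank-one matrices over a finite field, and no computational assumption is used. For $K\le\exp(d^{1/4})$ arms, known $\varepsilon$ and i.i.d. features of known law, we also determine the cost of any factor $A$ between a large constant and a small power of $\min\{d,K\}$: memory times the squared coefficient of $\sqrt{NT}$ must be, and can be, $d^{\Theta(\log K/\log A)}$. The lower bounds extend to limited communication among sufficiently many agents and to local privacy.

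## 1 INTRODUCTION

Recommendation platforms that learn together seldom keep a joint log of every interaction. They maintain a shared summary, usually a covariance matrix and a reward vector. Anonymous (2027) follows this design for agents with local catalogs and approximately linear rewards. The regret bound stated there for HM-UCB contains the term $\varepsilon\sqrt d\,NT$. That work leaves a gap to its lower bound and asks whether better ways of sharing information can close it.

Call the coefficient of $\varepsilon NT$ the *amplification*. Known lower bounds with amplification near $\sqrt d$ hide a good arm among too many arms to try. They lose their force once $NT$ exceeds roughly $Kd/\varepsilon^2$, because EXP4 then achieves constant amplification. EXP4, however, keeps either the raw history or exponentially many weights. We ask whether better weights, or a richer summary of polynomial size, could do as well.

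### 1.1 CONTRIBUTION

- **Sharp Exponent.** For sufficiently large polynomial catalogs, no summary of a fixed polynomial size improves on the exponent $1/2$, at parameters where unlimited memory achieves exponent $0$ (Corollary 1). This covers every finite-precision reweighting or retuning of HM-UCB, and it holds even for one agent.
- **Cost of Small Amplification.** For i.i.d. features of known law, known $\varepsilon$, and the range of $A$ and $K$ in Corollary 2, we prove upper and lower bounds that match up to the constant in the exponent. When $K=d$, constant amplification requires superpolynomial memory or a superpolynomial statistical term.
- **Other Constraints.** The same instances give lower bounds under limited communication and local privacy (Theorems 3 and 4).

### 1.2 RELATED WORK

**Misspecified Linear Bandits.** Building on Du et al. (2020), Lattimore et al. (2020) show that amplification $\sqrt{d/\log K}$ is necessary when the horizon is comparable to $K$. Chan et al. (2021) and Anonymous (2027) adapt that construction to parallel learners. Takemura et al. (2021) attain amplification $\tilde O(\sqrt d)$, and Foster & Rakhlin (2020) attain $O(\sqrt K)$. We know of no earlier bound on the amplification of arbitrary bounded-memory algorithms that goes beyond what holds for unlimited memory.

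**Constrained Learning.** Little communication suffices for well-specified linear bandits (Wang et al., 2020), and Liang et al. (2026) give upper bounds under misspecification. Lau et al. (2026) study one-bit feedback, and Huang et al. (2026) prove memory–batch lower bounds for unstructured bandits. Our detection lemma is a variant of results of Shamir (2014) and Braverman et al. (2016). Deriving memory bounds from communication bounds is standard (Alon et al., 1999; Dagan & Shamir, 2018; Dudeja & Hsu, 2024).

**Matrix Constructions.** Our main new ingredient is a reward matrix that is entrywise close to low rank but has a very small spectral norm. We use the link between factorization norm and approximate rank (Lee & Shraibman, 2009) and the spectrum of bilinear forms (Delsarte, 1978). Related functions of rank appear in Sherstov & Storozhenko (2024). Approximating an indicator by signed combinations of positive definite functions is an idea found in Méla (1982). Our second family uses the principle behind pattern matrices (Sherstov, 2011).

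## 2 PROBLEM FORMULATION

There are $N$ agents, each with a local catalog of $K$ arms. In round $t\in[T]$, agent $n$ sees features $X_{t,n}=(x_{t,n}(a))_{a\in[K]}$ in the unit ball of $\mathbb R^d$. It pulls $a_{t,n}$ and receives $y_{t,n}=\mu_{t,n}(a_{t,n})$ plus independent $\mathcal N(0,1)$ noise. Features and means do not depend on the agents' play. For some $\|\theta\|\le1$ and $\varepsilon\in[0,1]$,
$$|\mu_{t,n}(a)-\theta^\top x_{t,n}(a)|\le\varepsilon\quad\text{for all }t,n,a.$$
The joint regret is $R(T)=\sum_{t,n}(\max_a\mu_{t,n}(a)-\mu_{t,n}(a_{t,n}))$. Write $H=NT$ and $\iota=\ln(3dH)$. The letters $c,C$ denote small and large positive universal constants, which may change between occurrences.

We use two special settings.

- In the **shared setting**, all agents have the same catalog, whose features follow a known periodic sequence. This is a case of the Naïve protocol of Anonymous (2027).
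- In the **i.i.d. setting**, catalogs are disjoint. The pairs $(X_{t,n},\mu_{t,n})$ are i.i.d., and $X_{t,n}$ has a known, finitely supported law. The catalog-weighted misspecification level of Anonymous (2027) is then at most $\varepsilon$.

**Definition 1 (Pooling algorithm).** A *$b$-bit pooling algorithm*, $b\ge1$, carries one of at most $2^b$ states between rounds. It chooses all $N$ arms from the state and the current features. It chooses the next state from the state and everything observed in the round. Both maps may depend on $t$, $\varepsilon$, the known feature process and shared randomness. Computation and communication within a round are unrestricted.

HM-UCB with $p$-bit entries is a pooling algorithm with $b=O(pd^2\log T)$. Some limit on precision is needed, since one real number can encode the whole history.

## 3 ALGORITHM

To test the tightness of our lower bounds, we use **Moment-Pooling Elimination** (MPE). It works in the i.i.d. setting with known $\varepsilon$, and we make no claim about its running time. Its first stage is standard elimination by optimal design (Lattimore et al., 2020; Ruan et al., 2021). To *pool* vectors means to estimate their mean from a few rounded sums, as in Lemma 2.

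**Algorithm 1: MPE-$k$**, for $k=0$ or $k$ odd. Set $\beta=2\varepsilon+(2d)^{k+1}\sqrt{\iota/H}$ and $\mathcal A(X)=[K]$ for all $X$. Stop whenever the horizon is reached.

1. **Elimination.** Phase $j=1,2,\dots$ has $h_j=N2^{j-1}$ pulls.
   - Play the randomized policy supported on $\mathcal A$ that maximizes $\det\Sigma$, where $\Sigma=\mathbb E[xx^\top]+I/H$.
   - Pool the vectors $y\Sigma^{-1/2}x$ and multiply the result by $\Sigma^{-1/2}$ to get $\hat\theta$.
   - Set $\beta_j=\varepsilon+C\sqrt{d\iota/h_j}$ and $w(X)=\max_{a\in\mathcal A(X)}\|x(a)\|_{\Sigma^{-1}}$.
   - Delete from $\mathcal A(X)$ the arms predicted to be more than $2\beta_jw(X)$ below its best arm.
   - If $k\ge1$ and $\beta_j\le\beta$, go to step 2.
2. **Moments.** For $\lceil C\iota(2d)^{2k}/(N\beta^2)\rceil$ rounds, each agent draws $a$ uniformly from $[K]$. If $a\in\mathcal A(X)$ and $w(X)\le d$, it pulls $a$ and sets $z=\Sigma^{-1/2}x(a)/d$. Otherwise it pulls an active arm and sets $z=0$. Pool $yz^{\otimes k}$ to get $\hat M$.
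3. **Commitment.** Find $\tilde\theta$ with $\|\tilde\theta-\hat\theta\|_\Sigma\le\beta$ such that, for all $\xi\in\mathbb R^d$,
$$\big|\langle\hat M,\xi^{\otimes k}\rangle-\mathbb E[\tilde\theta^\top x\,(\xi^\top z)^k]\big|\le\varepsilon\,\mathbb E|\xi^\top z|^k+\beta\big(\|\xi\|/(2d)\big)^k.\tag{1}$$
If there is none, take $\tilde\theta=\hat\theta$. Play greedily for $\tilde\theta$ within $\mathcal A(X)$.

## 4 THEORETICAL FINDINGS

All proofs are in Appendix B.

### 4.1 Upper bound

**Theorem 1 (Regret upper bounds).**

*(a) With unlimited memory and communication, EXP4 achieves $\mathbb ER(T)\le4\varepsilon H+C(\sqrt{KdH\iota}+Nd\iota)$ on every instance.*

*(b) In the i.i.d. setting, MPE-$0$ uses $O(d\iota^3)$ bits and has $\mathbb ER(T)\le C(\varepsilon\sqrt d\,H+d\sqrt{H\iota}+N)$.*

*(c) In the i.i.d. setting with $k$ odd, MPE-$k$ uses $O((2d)^k\iota^3)$ bits and has*
$$\mathbb ER(T)\le CK^{1/(k+1)}\big(\varepsilon H+(2d)^{k+1}\sqrt{H\iota}\big)+CN.$$

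Part (a) adapts Auer et al. (2002) to simultaneous play. A term of order $N$ is unavoidable, since all agents act without data in the first round. The bound stated for HM-UCB has no such term, and we use it only for comparison.

Table 1: Representative bounds, omitting logarithms and additive start-up terms.

| Result | Memory | Regret |
|---|---|---|
| HM-UCB, as stated | $d^2$ numbers | $\varepsilon\sqrt d\,H+\sqrt{dH}$ |
| EXP4 | unlimited | $\varepsilon H+\sqrt{KdH}$ |
| Lower bound of Anonymous (2027) | unlimited | no larger than $\max\{\varepsilon\sqrt d\,K,\ \varepsilon H\}$ |
| Theorem 2, Condition 1 | $b$ bits | $\ge\min\{d^{1/2-\eta}\varepsilon H,\ \sqrt{Kd^\kappa H/b}\}$ |
| Theorem 2, Condition 2 | $b$ bits | $\ge\min\{A\varepsilon H,\ \sqrt{d^{c\ln K/\ln A}H/b}\}$ |

### 4.2 Lower bound

In the *rank family*, an arm is good when its label differs from a hidden matrix by a matrix of rank one. Low-dimensional features approximate this property very accurately. A tiny perturbation of the rewards then cancels all their large Fourier coefficients.

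**Condition 1.** Let $\kappa\ge1$, $\sqrt{3/\log_2d}\le\eta\le1/3$ and $K\ge d^{17\kappa^2/\eta^2}$. Suppose $A:=c\,d^{1/2-\eta}/\sqrt{\ln K}\ge1$. Set $\Gamma=Kd^\kappa/64$ and $Q=K^2$.

In the *code family*, rewards depend on the Hamming distance between an arm and a hidden codeword.

**Condition 2.** Let $2\le A\le\min\{d,K\}^c$ and $\ln K\le d^{1/4}$. Set $\Gamma=d^{c\ln K/\ln A}$ and $Q=\lceil d^{C\ln K/\ln A}\rceil$.

**Theorem 2 (Lower bound for pooling).** *Assume Condition 1 or Condition 2. Let $\varepsilon\in[0,1]$, $N\ge1$ and $T\ge Q^3\ln(3N)$. In each of the shared and i.i.d. settings, there is a feature process on which every $b$-bit pooling algorithm has, for some instance,*
$$\mathbb ER(T)\ge c\min\Big\{A\varepsilon NT,\ \sqrt{\frac{\Gamma NT}{b\,\iota}}\Big\}.\tag{2}$$

Thus amplification $A$ persists until $NT$ is about $\Gamma/(bA^2\varepsilon^2)$. The theorem does not claim that it persists forever at fixed $\varepsilon$.

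### 4.3 On the Near-optimality of √d

**Corollary 1 (Separation).** *Fix $\eta\in(0,1/3]$ and $\kappa\ge1$, and let $d$ be sufficiently large. Take $K=\lceil d^{17(\kappa+3)^2/\eta^2}\rceil$, any $N\le K^2$, $T=K^7$ and $\varepsilon=\sqrt{Kd\iota/H}$. In the i.i.d. setting, the worst-case expected regret is*

- *$O(\varepsilon NT)$ for EXP4;*
- *$O(\sqrt d\,\varepsilon NT)$ for MPE-$0$, which uses $\tilde O(d)$ bits;*
- *$\tilde\Omega(d^{1/2-\eta}\varepsilon NT)$ for every $d^\kappa$-bit pooling algorithm.*

For the next result, call $b,G\ge1$ *sufficient for $A$* if the following holds. For every $N,T,\varepsilon$ and i.i.d. feature law, some $b\iota^3$-bit pooling algorithm guarantees $\mathbb ER(T)\le A\varepsilon H+G(\sqrt{H\iota}+N)$.

**Corollary 2 (Tightness).** *If $C\le A\le\min\{d,K\}^c$ and $\ln K\le d^{1/4}$, the infimum of $bG^2$ over pairs sufficient for $A$ is $d^{\Theta(\ln K/\ln A)}$.*

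## 5 CASE STUDY

Anonymous (2027) mentions two operational constraints on sharing, communication cost and privacy. We give a formal version of each.

### 5.1 Limited Communication

Each agent now has unlimited private memory but learns about the others' actions and rewards only through a public board. A protocol uses *$b$ bits per agent* if, given the shared randomness, the final board takes at most $2^{bN}$ values, including senders and time stamps. This covers central servers and arbitrary networks.

**Theorem 3.** *Under the assumptions of Theorem 2 and $N\ge Q$, bound (2) holds for every protocol using $b\ge1$ bits per agent. Both corollaries hold in this model, with $N=K^2$ in Corollary 1.*

### 5.2 Local Privacy

Each pull now belongs to a user, who receives a policy and a reporting channel determined by earlier reports. The channel is *$1$-locally private* if changing the user's features, arm and reward changes the probability of any set of reports by a factor of at most $e$.

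**Theorem 4.** *Under the assumptions of Theorem 2, in the i.i.d. setting, bound (2) with $b=1$ holds for every $1$-locally private algorithm, whatever its memory and communication.*

## 6 CONCLUSION AND FUTURE WORK

For large catalogs, summaries of fixed polynomial size cannot improve the exponent of $d$ in HM-UCB's misspecification term, at parameters where raw data remove the dependence on $d$ from that term. Three questions remain open: the constant in the exponent of Corollary 2, the smallest catalog that forces amplification $d^{1/2-\eta}$, and the analogous bounds for the N-Selection protocol.

## A USEFUL FACTS

For a matrix $Z$, let $\|Z\|$ be its spectral norm and $\|Z\|_\infty$ its largest absolute entry. Let $\gamma_2(Z)$ be the least $W$ such that $Z_{ij}=W\langle\alpha_i,\beta_j\rangle$ for vectors of norm at most one. This is a norm, and it is submultiplicative under entrywise products. Repeating rows or columns, or adding zero rows, does not change it. It is at most $1$ for a positive semidefinite matrix with unit diagonal, and at most $\sqrt L$ for a $0/1$ matrix with $L$ distinct columns.

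**Lemma 1 (Johnson & Lindenstrauss, 1984).** *Let $0<\gamma\le1/2$ and $d\ge C\gamma^{-2}\ln(2M)$. Any $M$ vectors of norm at most one can be mapped into $\mathbb R^d$ so that all inner products, including squared norms, change by at most $\gamma$.*

**Lemma 2 (Pooling).** *Take $h\le H$ i.i.d. vectors in $\mathbb R^D$ with $\mathbb E\|Y\|^2\le\sigma^2$. Their mean can be estimated within $C\sigma\sqrt{\iota/h}$, with probability at least $1-(2H)^{-2}$, from running sums that occupy $O(D\iota\ln(2DH))$ bits.*

*Proof.* The geometric median of $O(\iota)$ group means has this accuracy (Minsker, 2015). If there are fewer samples than groups, the estimate $0$ does. Before summing, replace vectors longer than $\sigma H$ by zero and round coordinates toward zero to multiples of $\sigma/(H\sqrt D)$. This does not increase the second moment and moves the mean by at most $2\sigma/H$. Each sum is then described by $D$ integers of magnitude at most $H^3\sqrt D$. □

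**Lemma 3 (Detection).** *Let $P$ players hold independent vectors $Y_p\in\mathbb R^D$. These have law $\mathcal N(0,I)$ under hypothesis $0$ and $\mathcal N(\delta e_v,I)$ under hypothesis $v\in[D]$. The players produce a public transcript $\Pi$ with at most $2^B$ values, whose laws are $\mathbb P_0$ and $\mathbb P_v$. Put $y_0=1+\sqrt{2\ln(200P)}$ and suppose $\rho:=\delta y_0\le1/2$. Then*
$$\frac1D\sum_v\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le\frac1{100}+\rho\sqrt{B/D}.$$

*Proof.* Let $\Lambda(y)=e^{\delta(y-\delta/2)}$ when $|y-\delta/2|\le y_0$, and $\Lambda(y)=1$ otherwise. By symmetry, $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$ give this interval the same mass, which is at least $1-1/(100P)$. So $\Lambda$ is a probability density with respect to $\mathcal N(0,1)$. Using it for coordinate $v$ of every player gives a transcript law $\tilde{\mathbb P}_v$ within total variation $1/100$ of $\mathbb P_v$.

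Given the inputs, the probability of a transcript is a product with one factor per player. Hence
$$\frac{\tilde{\mathbb P}_v(\Pi)}{\mathbb P_0(\Pi)}=\prod_p\ell_{p,v},\qquad\ell_{p,v}=\mathbb E_0[\Lambda(Y_{p,v})\mid\Pi].$$
The range of $\Lambda$ lies in $[e^{-\rho},e^\rho]$, which has length at most $2.1\rho$. Pinsker's inequality therefore gives $\mathbb E_0(\ell_{p,v}-1)^2\le2.21\rho^2I_0(Y_{p,v};\Pi)$. Also $\mathbb E_0\ell_{p,v}=1$, and $-\ln\ell\le1-\ell+(\ell-1)^2$ for $\ell\ge1/2$. Under hypothesis $0$ all coordinates are independent, so
$$\sum_v\mathrm{KL}(\mathbb P_0\|\tilde{\mathbb P}_v)\le2.21\rho^2\sum_{p,v}I_0(Y_{p,v};\Pi)\le2.21\rho^2B\ln2\le2\rho^2B.$$
Pinsker's and Jensen's inequalities finish the proof. □

## B DETAILED PROOFS

### B.1 Proof of Theorem 1

All gaps are at most $4$.

**Part (a).** Take a $1/H$-net $\Theta$ of the unit ball with $\ln|\Theta|\le d\iota$. Each $\vartheta\in\Theta$ defines a greedy policy $\pi_\vartheta$, and one of these has regret at most $2\varepsilon H+2$. Let $\tau=\min\{c/N,\sqrt{d\iota/(KH)}\}$. We may assume $\tau K\le1/2$, since otherwise the claim is trivial.

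Let $q_t(\vartheta)$ be proportional to the exponential of $\tau$ times the past estimated reward of $\pi_\vartheta$. Agents draw independently from $p_n(a)=(1-\tau K)q_t(\pi_\vartheta(X_{t,n})=a)+\tau$ and use the estimates $\hat y_n(a)=y_{t,n}\mathbf 1\{a_{t,n}=a\}/p_n(a)$. Since $\tau/p_n(a)\le1$, the Gaussian moment generating function gives
$$\mathbb Ee^{\tau\hat y_n(a)}\le\exp\big(\tau\mu_{t,n}(a)+C\tau^2/p_n(a)\big).$$
Let $g_t(\vartheta)$ be the joint regret of $\pi_\vartheta$ in round $t$, and let $s_t(\vartheta)=C\tau^2\sum_n1/p_n(\pi_\vartheta(X_{t,n}))$. Both $\tau g_t$ and $s_t$ lie in $[0,1]$, and $\mathbb E_{q_t}s_t\le2C\tau^2NK$.

Define $\Phi_t=\ln\sum_\vartheta e^{\tau S_t(\vartheta)}$, where $S_t(\vartheta)$ is the cumulative estimated reward minus the cumulative optimal mean. By Jensen's inequality, the conditional expected increment of $\Phi$ is at most
$$\ln\mathbb E_{q_t}e^{s_t-\tau g_t}\le\mathbb E_{q_t}[2s_t-\tau g_t/2].$$
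We have $\Phi_0\le d\iota$ and $\mathbb E\Phi_T\ge-\tau(2\varepsilon H+2)$. Uniform exploration costs at most $4\tau KH$. Therefore $\mathbb ER(T)\le4\varepsilon H+4+2d\iota/\tau+C\tau KH$, which proves (a).

**Part (b).** Failures of Lemma 2 add $O(1)$ to the expected regret, so we analyze each phase assuming that earlier estimates succeeded. First-order optimality of the design gives $\mathbb E_{\pi}\|x\|^2_{\Sigma^{-1}}\le d$ for every policy $\pi$ supported on $\mathcal A$. Hence $\mathbb Ew(X)^2\le d$, and the pooled vectors have second moment at most $5d$. With $\zeta=\mu-\theta^\top x$, their mean is
$$\Sigma^{1/2}\theta+\Sigma^{-1/2}\mathbb E[x\zeta]-\Sigma^{-1/2}\theta/H.$$
The last two terms have norms at most $\varepsilon$ and $H^{-1/2}$. Thus $\|\hat\theta-\theta\|_\Sigma\le\beta_j$.

It follows that the maximizer of $\theta^\top x$ survives, and every survivor has linear gap at most $4\beta_jw(X)$. Phase $j+1$ therefore costs at most $2\varepsilon+4\sqrt d\beta_j$ per pull. Summing, and adding $4N$ for the first phase, proves the regret bound. The sums from all $O(\iota)$ phases determine the active sets and occupy $O(d\iota^3)$ bits.

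**Part (c).** Elimination continues only while $\beta_j>2\varepsilon$, which implies $\beta_j\le2C\sqrt{d\iota/h_j}$. It therefore costs $O(N+d\sqrt{H\iota})$. Step 2 costs
$$O\big(N+\sqrt d\,\iota(2d)^{2k}/\beta\big)=O\big(N+(2d)^k\sqrt{H\iota}\big)$$
and uses $O(kd^k\iota^2)$ bits.

Since $\|z\|\le1$, the error of $\hat M$ is at most $\beta(2d)^{-k}$, so $\theta$ satisfies (1). Take $\xi=d\Sigma^{1/2}(\tilde\theta-\theta)$, so that $\|\xi\|\le2d\beta$, and put $E=\xi^\top z$. Comparing (1) for $\theta$ and $\tilde\theta$ gives
$$\|E\|_{k+1}^{k+1}\le\beta\|E\|_{k+1}^k+2\beta^{k+1},$$
and hence $\|E\|_{k+1}\le2\beta$. Each arm was drawn with probability $1/K$, so
$$\mathbb E\Big[\mathbf 1\{w\le d\}\max_{a\in\mathcal A(X)}|(\tilde\theta-\theta)^\top x(a)|\Big]\le2\beta K^{1/(k+1)}.$$
Contexts with $w>d$ contribute linear regret at most $4\beta\,\mathbb Ew^2/d\le4\beta$. Step 3 thus costs $O(\beta K^{1/(k+1)})$ per pull. □

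### B.2 From flat matrices to regret

Let $F$ have rows $(u,a)\in\mathcal U\times[K]$ and columns $v\in\mathcal V$. Here $u$ is a context and $v$ a hypothesis, and $\mathbb E_v$ denotes the uniform average. Call $F$ *$(A,\Gamma,Q)$-flat* if $Q\ge\max\{d,K,\Gamma,|\mathcal U|,|\mathcal V|\}$ and the following hold.

- **(F1)** $\|F\|_\infty\le2$, and $\mathbb E_v\max_aF(u,a,v)-\max_a\mathbb E_vF(u,a,v)\ge1/4$ for every $u$.
- **(F2)** $\|F\|^2\le|\mathcal U||\mathcal V|/\Gamma$.
- **(F3)** Some $Z$ and $W\ge1$ satisfy $\|F-Z\|_\infty\le1/(2A)$, $\gamma_2(Z)\le W$ and $d\ge CA^2W^2\ln(2K|\mathcal U||\mathcal V|)$.

**Lemma 4.** *If an $(A,\Gamma,Q)$-flat matrix exists, $A\ge1$ and $T\ge Q^3\ln(3N)$, then the conclusion of Theorem 2 holds.*

*Proof.* **Instances.** Let $\Delta=\min\{A\varepsilon,\ c_1\sqrt{\Gamma/(b\iota H)}\}$ for a small constant $c_1$. Apply Lemma 1 with $\gamma=1/(2AW)$ to a factorization of $Z$, obtaining $\alpha_{u,a},\beta_v\in\mathbb R^d$. Give arm $a$ in context $u$ the feature $\alpha_{u,a}/2$. Instance $v$ has means $\Delta F(u,a,v)$ and parameter $\theta_v=2\Delta W\beta_v$. Its misspecification is at most $\Delta/A\le\varepsilon$. Also $\|\theta_v\|\le3\Delta\sqrt d\le1$, because $\Gamma d\le T$.

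In the shared setting the contexts cycle through $\mathcal U$. In the i.i.d. setting they are uniform on $\mathcal U$.

**Players.** Divide the rounds into $P=Q$ consecutive blocks of at most $2T/P$ rounds, one per player. Let $\bar h=H/(P|\mathcal U|)\ge Q\ln(3N)$ and $h=\lceil12\bar h\rceil$. Call the context sequence *balanced* if no context occurs more than $h$ times among one player's pulls.

The cyclic sequence is balanced. By Chernoff's bound, the i.i.d. sequence is unbalanced with probability at most $P|\mathcal U|2^{-12\bar h}\le1/2$. Since regret is nonnegative, it suffices to bound the average regret over $v$ for a fixed balanced sequence and fixed shared randomness.

**Simulation.** Give each player $h$ independent rewards for every pair $(u,a)$, and use the $i$th copy at the $i$th occurrence of $u$. This table has law $\mathcal N(Le_v,I)$, where $L$ stacks $h$ copies of $\Delta F$. By (F2),
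$$\|L\|^2=h\Delta^2\|F\|^2\le\frac{13c_1^2|\mathcal V|}{Pb\iota}=:\delta^2.$$
From $Y\sim\mathcal N(\delta e_v,I)$, a player generates its table exactly as $LY/\delta+\mathcal N(0,I-LL^\top/\delta^2)$.

The players simulate their blocks in order and post the resulting states. Fix a pull $(t,n)$ and let its owner also post $a_{t,n}$. The transcript has at most $2^{bP}K\le2^{2bP}$ values. Apply Lemma 3 with $D=|\mathcal V|\le P$ and $y_0^2\le C\iota$. For small $c_1$ we have $\rho\le1/2$, and the average total variation is at most $1/100+Cc_1\le1/32$.

**Regret.** Let $u$ be the context of this pull. Under hypothesis $0$, the law of $a_{t,n}$ does not involve $v$. Since $\|F\|_\infty\le2$,
$$\mathbb E_v\,\mathbb E_{\mathbb P_v}F(u,a_{t,n},v)\le\max_a\mathbb E_vF(u,a,v)+4/32.\tag{3}$$
By (F1), the pull has average regret at least $\Delta/8$. Sum over the pulls and take the worst $v$. □

Theorem 2 follows from Lemma 4 and the next two lemmas.

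### B.3 The rank family

**Lemma 5.** *Under Condition 1, an $(A,\Gamma,Q)$-flat matrix exists.*

*Proof.* **Parameters.** Let $r=\lceil2/\eta\rceil\le3/\eta$, and let $q$ be the largest power of two with $q^r\le d^\eta$. Since $\eta\log_2d\ge r$, we have $q\ge2$ and $\log q\ge\eta\log d/(2r)\ge\eta^2\log d/6$.

Put $k_0=\kappa\log d/(2\log q)\ge\kappa/\eta^2\ge9$, $k=\lceil k_0\rceil\le10k_0/9$ and $m=3k$. Then
$$q^{r^2/2}\ge\sqrt d,\qquad q^{2k}\ge d^\kappa,\qquad q^{m^2}\le d^{17\kappa^2/\eta^2}\le K.\tag{4}$$

Let $\mathcal B$ be the set of rank-one matrices in $\mathbb F_q^{m\times m}$. Let $\nu$ be the law of $\alpha\beta^\top$ for independent uniform $\alpha,\beta\in\mathbb F_q^m$. Each member of $\mathcal B$ has mass $\nu_1=(q-1)q^{-2m}$, and $\nu_1|\mathcal B|\ge1/2$. For a nontrivial additive character $\chi$,
$$\hat\nu(\xi)=\mathbb E\chi(\alpha^\top\xi\beta)=\Pr(\xi\beta=0)=q^{-\operatorname{rk}\xi}.\tag{5}$$

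**Step 1: cancelling the large Fourier coefficients.** Define
$$p(y)=y\prod_{j=0}^{k-1}(1-q^jy)=\sum_{w=1}^{k+1}p_wy^w,\qquad f=\sum_{w=1}^{k+1}p_w\nu^{*w}.$$
Then $p_1=1$ and $|p_w|\le(\sum_{j<k}q^j)^{w-1}\le q^{k(w-1)}$. By (5), $\hat f(\xi)=p(q^{-\operatorname{rk}\xi})$. This vanishes when $\operatorname{rk}\xi<k$ and lies in $[0,q^{-k}]$ otherwise.

**Step 2: the cancellation barely changes the rewards.** The measure $\nu^{*w}$ is the law of $LM^\top$ for independent uniform $L,M\in\mathbb F_q^{m\times w}$. A union bound over spanning sets of columns gives
$$\Pr(\operatorname{rk}L=i)\le\binom wiq^{-(m-i)(w-i)}.$$
Given $L$ of rank $i$, the product equals $X$ with probability $q^{-mi}$ if $\operatorname{col}X\subseteq\operatorname{col}L$, and with probability zero otherwise. Given its dimension, $\operatorname{col}L$ is a uniform subspace, so it contains a fixed nonzero vector with probability at most $q^{w-m}$. Summing over $i$, with $i(w-i)\le w^2/4$ and $2^w\le q^w$, gives
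$$\nu^{*w}(0)\le q^{-mw+w^2/4+w},\qquad\nu^{*w}(X)\le q^{-m(w+1)+w^2/4+2w}\quad(X\ne0).$$

For $2\le w\le k+1$, we have $w^2/4+2w\le(w-1)(w/2+4)\le k(w-1)$. Hence $|p_w|\nu^{*w}(X)/\nu_1\le q^{-k(w-1)}$ for $X\ne0$. At the origin,
$$|f(0)|\le q^{-k}\sum_{w=1}^{k+1}q^{-w(2k-w/4-1)}\le q^{-k}.$$
Set $g=f/\nu_1$ away from the origin and $g(0)=0$. Then
$$\|g-\mathbf 1_{\mathcal B}\|_\infty\le2q^{-k},\qquad\max_\xi|\hat g(\xi)|\le2q^{-k}/\nu_1\le4q^{-k}|\mathcal B|.\tag{6}$$

**Step 3: a small factorization norm.** Let
$$\psi(y)=\prod_{j\in\{0,2,3,\dots,r+1\}}\frac{y-q^{-j}}{q^{-1}-q^{-j}},\qquad\phi(X)=\psi(q^{-\operatorname{rk}X}).$$
The function $\phi$ equals $1$ at rank one and $0$ at every other rank up to $r+1$. At larger ranks, the factor $j=0$ has absolute value at most $2$, and the factor $j\ge2$ has absolute value at most $q^{1-j}/(1-q^{1-j})$. Since $\prod_{i\ge1}(1-q^{-i})\ge1/4$,
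$$\|\phi-\mathbf 1_{\mathcal B}\|_\infty\le8q^{-r(r+1)/2}.\tag{7}$$
The absolute values of the coefficients of $\psi$ sum to at most
$$4\prod_{j=2}^{r+1}\frac{q(1+q^{-j})}{1-q^{1-j}}\le28q^r\le28d^\eta=:W.$$
By (5), the kernel $q^{-\operatorname{rk}(X-X')}$ and all its entrywise powers are positive semidefinite with unit diagonal. So the matrix $\phi(X-X')$ has $\gamma_2\le W$. The error exponent is quadratic in $r$ while the norm exponent is linear, which is what lets $A$ approach $\sqrt d$.

**Step 4: catalogs.** Let $J=\lfloor K|\mathcal B|/q^{m^2}\rfloor\ge1$ and $\mathbb G=\mathbb F_q^{m\times m}\times\mathbb Z_J$. Then $K|\mathcal B|/2\le|\mathbb G|\le K|\mathcal B|\le K^2$. Identify $\mathcal B$ with $\mathcal B\times\{0\}$, and extend $g$ and $\phi$ by zero. This preserves (6), (7) and the bound on $\gamma_2$.

In expectation, $K$ random translates of $\mathcal B$ cover at least a $1-1/e$ fraction of $\mathbb G$. Fix shifts $s_1,\dots,s_K$ that achieve this. Take $\mathcal U=\mathcal V=\mathbb G$ and
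$$F(u,a,v)=g(v-u-s_a),\qquad Z(u,a,v)=\phi(v-u-s_a).$$

By (6), $\|F\|_\infty\le2$ and the gap in (F1) is at least $1-1/e-2/K-4q^{-k}>1/4$.

The matrix $F$ repeats each row of a convolution matrix of $g$ exactly $K$ times. Therefore
$$\|F\|^2\le16Kq^{-2k}|\mathcal B|^2\le\frac{64|\mathbb G|^2}{Kd^\kappa},$$
which is (F2).

Finally, (4), (6) and (7) give $\|F-Z\|_\infty\le10/\sqrt d\le1/(2A)$. Since $\ln(2K|\mathbb G|^2)\le6\ln K$, the choice of $A$ in Condition 1 gives (F3). All sizes are at most $Q=K^2$. □

### B.4 The code family

**Lemma 6.** *Under Condition 2, an $(A,\Gamma,Q)$-flat matrix exists.*

*Proof.* Set
$$r=\lceil\log_{4/3}(4A)\rceil,\quad s=\lfloor\tfrac14\log_{37}K\rfloor,\quad m=4s,\quad\ell=\Big\lfloor\frac{\log_{37}d}{2r}\Big\rfloor,\quad L=37^\ell.$$
Condition 2 ensures $s\ge r$ and $\ell\ge16$. Take $\mathcal V=(\mathbb F_{37}^\ell)^m$ and $\mathcal U=(\mathbb F_{37}^\ell\setminus\{0\})^m$. Label $37^m$ arms by $a\in\mathbb F_{37}^m$, and give the remaining arms zero rows in $F$ and $Z$. Let $z_j=a_j-\langle u_j,v_j\rangle$, and let $w$ be the Hamming weight of $z$.

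Define $Z=(1-w/m)^r$ and $F=g(w)=(-1/36)^wp(w)$. Here $p$ is the polynomial of degree at most $2s$ for which
$$g(i)=(1-i/m)^r\quad(0\le i\le s),\qquad g(i)=0\quad(s<i\le2s).$$

**(F3).** For $w>2s$, Lagrange interpolation gives
$$|g(w)|\le\sum_{i\le s}\binom wi\binom{w-i-1}{2s-i}36^{i-w}\le3^w36^{-w/2}=2^{-w}.$$
Hence $\|F\|_\infty\le1$ and $\|F-Z\|_\infty\le(3/4)^r+4^{-s}\le1/(2A)$.

Each matrix $\mathbf 1\{z_j=0\}$ has at most $L$ distinct columns, and $Z$ is the $r$th entrywise power of their average. So $\gamma_2(Z)\le L^{r/2}\le d^{1/4}$. The logarithm in (F3) is $O(d^{1/4}\ln d)$, so $2\le A\le d^c$ implies (F3).

**(F1).** Write $(-1/36)^w=\prod_j\varphi(z_j)$, where $\varphi(0)=1$ and $\varphi=-1/36$ elsewhere. The function $\varphi$ has mean zero on $\mathbb F_{37}$. The polynomial $p(w)$ is a sum of functions that each depend on at most $2s$ coordinates. Every term of $g$ therefore keeps at least $m-2s=m/2$ separate mean-zero factors.

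Consequently, in the expansion $g=\sum_\xi c_\xi\chi(\xi\cdot z)$, we have $|c_\xi|\le1$, and $c_\xi=0$ unless $\xi$ has at least $m/2$ nonzero coordinates. For uniform $v$, the vector $z$ is uniform, so $\mathbb E_vF=0$. Also $\max_aF=g(0)=1$. This proves (F1).

**(F2).** The matrix $\chi(\xi\cdot z)$ is a tensor product over $j$. By orthogonality of characters, its $j$th factor has norm at most $\sqrt{37L}$ when $\xi_j\ne0$. When $\xi_j=0$, the norm is at most $\sqrt{37}\,L$. Summing over $\xi$ gives $\|F\|^2\le37^{3m}L^{3m/2}$. Since $|\mathcal U|\ge(L/37)^m$ and $L\ge37^{16}$,
$$|\mathcal U||\mathcal V|/\|F\|^2\ge37^{-4m}L^{m/2}\ge L^{m/4}.$$
Finally, $m\ln L=\Theta(\ln d\,\ln K/\ln A)$. So $L^{m/4}\ge\Gamma$ and $\max\{d,K,L^m\}\le Q$. □

### B.5 Proofs of the corollaries

*Corollary 1.* Here $\varepsilon H=\sqrt{KdH\iota}$, which dominates $Nd\iota$ and $d\sqrt{H\iota}$. Theorem 1 gives the two upper bounds. Now apply Theorem 2 under Condition 1, with $\kappa+3$ in place of $\kappa$. The second term of (2) is $\varepsilon Hd/(8\iota)$, which exceeds the first for large $d$. □

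*Corollary 2.* For the upper bound, use Theorem 1(c) with the least odd $k$ such that $CK^{1/(k+1)}\le A$. Then $k=O(\ln K/\ln A)$, and both $b$ and $G$ are $d^{O(k)}$.

For the lower bound, let $c_*$ be the constant in (2), and use Condition 2 with $A'=2A/c_*\le A^2$. Take $N=Q$ and $T=Q^4$, so that $\iota=O(\ln\Gamma)$. Choose $\varepsilon\le1$ with $A'\varepsilon H=\sqrt{\Gamma H/(b\iota^4)}$. A sufficient pair must then satisfy
$$\tfrac12c_*\sqrt{\Gamma H/(b\iota^4)}\le2G\sqrt{H\iota}.$$
Hence $bG^2\ge c\Gamma/\iota^5\ge\sqrt\Gamma$, since $\Gamma$ is large in the stated range. □

### B.6 Proof of Theorem 3

Repeat the proof of Lemma 4 with the $P=N\ge Q$ agents as players. Each owns $H/P=T$ pulls, and $\bar h=T/|\mathcal U|\ge Q\ln(3N)$, so the balance estimates still hold. The board together with one arm takes at most $2^{2bP}$ values, and $y_0^2\le C\iota$. The rest of the proof is unchanged.

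For the upper bounds, each agent running MPE posts its partial sums at the end of every phase. This takes the number of bits stated in Theorem 1. The parameter choices in Section B.5 satisfy $N\ge Q$ once $N=K^2$ in Corollary 1. □

### B.7 Proof of Theorem 4

Use the i.i.d. instances of Lemma 4 with $b=1$. They satisfy $\Delta^2\le\Gamma/T\le1/\Gamma$. We follow the contraction method of Duchi et al. (2018).

Fix the earlier reports, and hence the policy $\pi$ and the channel. Let $m_v$ be the law of the next report $o$ in instance $v$, and let $m_0$ be its law when all means are zero. Write the density of the channel relative to $m_0$ as $1+\psi_o(u,a,y)$. Then $\mathbb E_0\psi_o=0$, and privacy gives $|\psi_o|\le2$.

The likelihood ratio of the reward is $1+\Delta F(u,a,v)y$ plus a remainder of $L^2$ norm $O(\Delta^2)$. Therefore
$$\frac{dm_v}{dm_0}(o)-1=\frac{\Delta}{|\mathcal U|}(F^\top\omega_o)_v+O(\Delta^2),\qquad\omega_o(u,a)=\pi(a\mid u)\,\mathbb E_{y\sim\mathcal N(0,1)}[y\,\psi_o(u,a,y)].$$
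Since $\|\omega_o\|^2\le4|\mathcal U|$, (F2) bounds the average over $v$ of the squared left side by $8\Delta^2/\Gamma+O(\Delta^4)=O(\Delta^2/\Gamma)$. The density ratio is at least $1/e$, so $\mathbb E_v\mathrm{KL}(m_0\|m_v)=O(\Delta^2/\Gamma)$.

By the chain rule, the average divergence of all reports is $O(H\Delta^2/\Gamma)=O(c_1^2)$. The average total variation is therefore at most $1/32$ for small $c_1$. Each user's context is independent of the earlier reports, and given that context the arm is a randomized function of those reports. Inequality (3) holds for every pull, and (2) follows. □
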